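# The Minimum Average Age of Information of a Zero-Wait Dual-Queue System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent sensors report the same process to a monitor under the zero-wait policy. Each has i.i.d. service times and is in steady state, and the service rates are $\mu_A\ge\mu_B$. We prove that the infimum of the average age of information (AoI) over all pairs of service time distributions is
$$\frac{3}{2\mu_A}-\frac{3\mu_B}{8\mu_A^2},$$
which is $9/(8\mu)$ at a common rate $\mu$. The infimum is not attained, and only hybrid systems approach it. The faster sensor (either one, at equal rates) must become deterministic. The other must serve almost every update in half that time, with rare and very long interruptions. We also find the exact leading-order cost of a large bound on the service time variability. In discrete time the formula, increased by half a slot, is a lower bound, and it is the infimum whenever $1/\mu_A$ is an even integer.

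## I. Introduction

Remote monitoring and control in the Internet of Things depend on recent measurements. The age of information (AoI), the time since the freshest delivered update was generated, is the standard measure of this requirement [1]. One way to lower it is to let a second sensor report the same process over its own link. The designer must then decide what kind of link each sensor should have.

For single queues, the effect of the service time distribution is well understood. A general formula for the AoI distribution is given in [2], and the zero-wait (ZW) policy is examined in [3]. A single ZW queue of rate $\mu$ has average AoI at least $3/(2\mu)$, with equality for deterministic service. Talak, Karaman and Modiano [4] studied the minimization of AoI over distributions with a given mean. They showed that determinacy is optimal for the first-come-first-served G/G/1 queue, whereas heavy-tailed service approaches the optimum with preemption or infinitely many servers. The resulting conflict between age and delay is studied in [5].

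Parallel transmission was analyzed in [6]–[9], among other works. For two ZW sensors of equal rate $\mu$, Chen et al. [10] obtained average AoI $1.25/\mu$ for two exponential servers (M-M) and about $1.2052/\mu$ for an exponential and a deterministic server (M-D). Absorbing Markov chains give the AoI distribution for specified phase-type servers [11], [12]. Our starting point is the discrete-time analysis of a geometric and a deterministic server (Geo-D) by Chen, Qu, Pappas, Tang, Wang and Quek [13]. They observed that randomness often helps a dual-queue system, although it hurts a single queue. They also found that the mixed pair beats both the Geo-Geo and their D-D system at low rates.

These results evaluate given pairs of distributions. They leave open which combination of randomness and determinacy is best, and how fresh a dual-queue system can be. The objective is a nonconvex quartic functional of two arbitrary distributions, and to our knowledge its infimum has not been determined. For independent stationary ZW sensors with i.i.d. service times, our contributions are as follows.

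1. We find the infimum of the average AoI for every pair of rates, with no assumption on the distributions beyond their means (Theorem 1).
2. We show that every minimizing sequence converges to one hybrid, up to exchanging the sensors at equal rates (Theorem 2). In particular, two identical sensors cannot approach the optimum.
3. If the squared coefficients of variation are at most $C$, the excess AoI decays as $1/C$, and we compute the constant (Theorem 3).
4. For the slotted model of [13], we determine the infimum exactly when $1/\mu_A$ is an even integer, and to within $2\mu_A$ slots otherwise (Theorem 4).

The idea of placing part of the mean in rare long services comes from [4], where the typical service time tends to zero. Here it tends to half of the other sensor's service time. The main work is the matching lower bound.

Section II describes the model, and Section III solves the continuous-time problem. Section IV treats discrete time. Section V gives numerical values, and Section VI concludes.

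## II. System Model

### A. Dual-Queue Model

Sensor $i\in\{A,B\}$ generates an update at the moment its previous update is delivered. Its service times are positive and i.i.d., distributed as $S_i$, with $\mathbb E S_i=1/\mu_i<\infty$. There is no preemption. We label the sensors so that $\mu_A\ge\mu_B$ and write $\nu=\mu_B/\mu_A\in(0,1]$.

The sensors are independent and stationary. Thus two periodic sensors have independent uniform phases. A designed offset between sensors whose service times lie on a common lattice is not part of the model.

### B. Performance Metric

Let $S\ge0$ have distribution function $F$, let $\bar F=1-F$, and let $S'$ be an independent copy of $S$. Define
$$G_S(x)=\int_0^xF(x-y)\bar F(y)\,dy=\mathbb E\big[(x-S)_+-(x-S-S')_+\big].\tag{1}$$
This function is continuous and nondecreasing, and $0\le G_S(x)\le\min\{x,\mathbb ES\}$.

The age $\Delta_i$ of sensor $i$'s latest delivered update is its last completed service time plus the elapsed part of its current one. In steady state these two terms are independent, and the second has density $\mu_i\mathbb P(S_i>y)$. Hence $\mathbb P(\Delta_i\le x)=\mu_iG_{S_i}(x)$, a special case of the formula in [2]. The monitor's AoI is $\min\{\Delta_A,\Delta_B\}$ (cf. [8], [13]), so the average AoI is
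$$\overline\Delta=\int_0^\infty\big(1-\mu_AG_{S_A}(x)\big)\big(1-\mu_BG_{S_B}(x)\big)\,dx.\tag{2}$$

We often use Chebyshev's integral inequality: if $\varphi,\psi$ are monotone in the same direction on a unit interval, then $\int\varphi\psi\ge\int\varphi\int\psi$. For continuous functions, equality requires one of them to be constant.

## III. Minimum AoI of the Dual-Queue System

In the proofs of this section, time is scaled so that $\mu_A=1$ and $\mu_B=\nu$. We truncate (2) at $x=3$ and replace each factor by its averages over three unit intervals. This loses nothing at the optimum and reduces the problem to an inequality between two vectors in $\mathbb R^3$.

### A. Service Profile Analysis

For any random variable $S\ge0$, let
$$x_n=\int_0^nG_S(x)\,dx=\tfrac12\mathbb E\big[(n-S)_+^2-(n-S-S')_+^2\big],\qquad n=1,2,3,$$
and set
$$\rho=2x_1\in[0,1],\qquad P=\tfrac34-x_1-x_2,\qquad Q=\tfrac32-x_1-x_3 .$$
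The *profile* of $S$ is the vector of averages of $1-G_S$ over $[0,1]$, $[1,2]$ and $[2,3]$:
$$\mathbf v_S=(a,b,c)=\big(1-\tfrac\rho2,\ \tfrac14+P+\rho,\ \tfrac14+Q-P\big).\tag{3}$$
Always $b\ge c$, and $c\ge0$ if $\mathbb ES\le1$. For $\theta\in[0,\frac12]$, the constant $S=1-\theta$ has $\rho=Q=\theta^2$ and $P=(\frac12-\theta)^2$. Its profile is
$$\mathbf d_\theta=\big(1-\tfrac{\theta^2}2,\ \tfrac12-\theta+2\theta^2,\ \theta\big).$$

**Lemma 1.** *Let $S\ge0$ be arbitrary, and put $\hat P=\min\{P,Q+\frac14\}$.*

*(a) There are $\theta\in[0,\frac12]$ and $k\ge0$ such that*
$$\hat P\ge(\tfrac12-\theta)^2+k,\qquad Q\ge\theta^2+k,\qquad\rho\ge\theta^2-k.$$

*(b) $\rho\le Q+\hat P/4+\sqrt{9\hat PQ/2}$.*

*(c) If $P=0$, then $S=\frac12$ almost surely.*

*Proof.* See the Appendix. ∎

**Lemma 2.** *If $S,W\ge0$ and $\mathbb ES\le1$, then $\mathbf v_S\cdot\mathbf v_W\ge\frac98$.*

*Proof.* Let $\mathbf v_1,\mathbf v_2$ be the vectors (3) for $S,W$ with $P$ replaced by $\hat P$. This replacement leaves a profile unchanged if $c\ge0$, and otherwise turns it into $(a,b+c,0)$. Hence $\mathbf v_1=\mathbf v_S$, and $b_S\ge c_S$ gives $\mathbf v_S\cdot\mathbf v_W\ge\mathbf v_1\cdot\mathbf v_2$. Both vectors $\mathbf v_i=(a_i,b_i,c_i)$ satisfy $0<a_i\le1$ and $b_i\ge c_i\ge0$.

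We first show that
$$\mathbf v_i\cdot\mathbf d_\theta\ge\tfrac98\qquad\text{for all }\theta\in[0,\tfrac12].\tag{4}$$
Drop the index $i$, and put $\gamma=2\theta$ and $D=\rho-Q$. Expanding gives
$$2\big(\mathbf v\cdot\mathbf d_\theta-\tfrac98\big)=(1-\gamma)^2\hat P-\gamma(1-\gamma)D+\gamma^2\big(Q+\tfrac\rho8\big).$$
This is nonnegative if $D\le0$. If $D>0$, it suffices that $D^2\le4\hat P(Q+\rho/8)$, that is, $D(D-\hat P/2)\le9\hat PQ/2$. This is clear when $D\le\hat P/2$. Otherwise $D(D-\hat P/2)\le(D-\hat P/4)^2\le9\hat PQ/2$ by Lemma 1(b). This proves (4).

Suppose now that $b_2\ge a_2/2$. With $\theta,k$ from Lemma 1(a) for $\mathbf v_1$,
$$\begin{aligned}\mathbf v_1=\mathbf d_\theta&+\big(\hat P_1-(\tfrac12-\theta)^2-k\big)(0,1,-1)+(Q_1-\theta^2-k)(0,0,1)\\&+(\rho_1-\theta^2+k)(-\tfrac12,1,0)+k(\tfrac12,0,0).\end{aligned}$$
The four coefficients are nonnegative, and each of the four directions has a nonnegative inner product with $\mathbf v_2$. Thus $\mathbf v_1\cdot\mathbf v_2\ge\mathbf d_\theta\cdot\mathbf v_2\ge\frac98$. The case $b_1\ge a_1/2$ is symmetric.

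In the remaining case, $0\le c_i\le b_i<\frac12$ for both $i$. By (3),
$$K_i:=\hat P_i-(\tfrac12-c_i)^2=Q_i-c_i^2.$$
If $K_i<0$, then $\sqrt{\hat P_i}+\sqrt{Q_i}<\frac12$, contrary to Lemma 1(a). So $K_i\ge0$. Using $a_i+b_i/2=\frac98+\hat P_i/2$, we obtain
$$\mathbf v_1\cdot\mathbf v_2-\tfrac98=\tfrac12\big(c_1+c_2-\tfrac12\big)^2+\tfrac12(K_1+K_2)+(1-a_1)(1-a_2)+(\tfrac12-b_1)(\tfrac12-b_2).$$
Every term on the right is nonnegative. ∎

### B. Minimum Average AoI

**Theorem 1.** *Over all pairs of service time distributions with rates $\mu_A\ge\mu_B>0$,*
$$\inf\overline\Delta=\Delta^*:=\frac3{2\mu_A}-\frac{3\mu_B}{8\mu_A^2}.$$

*Proof.* Let $S,W\ge0$ with $\mathbb ES\le1$, let $\lambda\in[0,1]$, and define
$$I(S,W,\lambda)=\int_0^3\big(1-G_S(x)\big)\big(1-\lambda G_W(x)\big)\,dx.$$
Apply Chebyshev's inequality on each unit interval. Then use Lemma 2, the identity $a+b+c=\frac32+Q+\frac\rho2$, and $Q\ge0$:
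$$\begin{aligned}I(S,W,\lambda)&\ge(1-\lambda)(a_S+b_S+c_S)+\lambda\,\mathbf v_S\cdot\mathbf v_W\\&\ge(1-\lambda)\big(\tfrac32+Q_S\big)+\tfrac98\lambda\ \ge\ \tfrac32-\tfrac38\lambda.\end{aligned}\tag{5}$$
The integrand in (2) is nonnegative, so $\overline\Delta\ge I(S_A,S_B,\nu)\ge\Delta^*$.

For the upper bound, let $0<\varepsilon\le\frac13$ and take
$$S_A=1,\qquad S_B=\begin{cases}\frac12&\text{with probability }1-\varepsilon,\\[2pt] \frac12+\frac1\varepsilon\big(\frac1\nu-\frac12\big)&\text{with probability }\varepsilon.\end{cases}\tag{6}$$
Then $\mathbb ES_B=1/\nu$, and the long service time is at least $2$. Here $1-G_{S_A}(x)=w(x):=\min\{1,(2-x)_+\}$, and
$$\int_0^\infty w(x)(x-\tfrac12)_+\,dx=\tfrac{13}{24},\qquad\int_0^\infty w(x)(x-1)_+\,dx=\tfrac16.\tag{7}$$
By (1) and (2),
$$\overline\Delta=\tfrac32-\nu\big[\tfrac{13}{24}(1-\varepsilon)-\tfrac16(1-\varepsilon)^2\big]=\Delta^*+\nu\big(\tfrac5{24}\varepsilon+\tfrac16\varepsilon^2\big).\tag{8}$$
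Letting $\varepsilon\to0$ completes the proof. ∎

### C. Structure of Near-Optimal Systems

Write $\mathrm{SCV}(S)=\mathrm{Var}(S)/(\mathbb ES)^2$.

**Theorem 2.** *Fix the rates, and let $(S_{A,n},S_{B,n})$ be systems whose average AoI tends to $\Delta^*$. Then*
$$S_{A,n}\to\frac1{\mu_A}\quad\text{and}\quad S_{B,n}\to\frac1{2\mu_A}\quad\text{in probability},\qquad\mathrm{SCV}(S_{B,n})\to\infty,$$
*where, if $\mu_A=\mu_B$, the labels may first have to be exchanged for some $n$. In particular, the infimum is not attained. At equal rates, the infimum over identical sensors is strictly larger than $\Delta^*$.*

*Proof.* The fixed means make both sequences of distributions tight. Let $(S,W)$ be a subsequential limit in distribution, so that $\mathbb ES\le1$ and $\mathbb EW\le1/\nu$. The expression inside the expectation in (1) is bounded and continuous. Dominated convergence therefore gives $I(S,W,\nu)\le\Delta^*$, and equality holds throughout (5). Thus
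$$\mathbf v_S\cdot\mathbf v_W=\tfrac98,\qquad(1-\nu)Q_S=0,$$
and one of $G_S,G_W$ is constant, hence zero, on $[0,1]$.

By (1), a variable whose $G$ vanishes on $[0,1]$ is either almost surely $0$ or almost surely at least $1$. The first possibility gives the profile $(1,1,1)$, whose inner product with any profile is at least $\frac32$. Hence $S\ge1$ or $W\ge1$ almost surely. Note that $(1,\frac12,0)\cdot\mathbf v=\frac98+\frac P2$ for every profile $\mathbf v$.

If $S\ge1$, then $S=1$ and $\mathbf v_S=(1,\frac12,0)$. So $P_W=0$, and $W=\frac12$ by Lemma 1(c).

If $W\ge1$, then $\rho_W=0$ and $P_W\ge\frac14$, and
$$\mathbf v_W=(1,\tfrac12,0)+(P_W-\tfrac14)(0,1,-1)+Q_W(0,0,1).$$
Since $b_S\ge c_S\ge0$, we get $\frac98\ge\frac98+P_S/2$, so $S=\frac12$. Then $Q_S=\frac14$, which forces $\nu=1$ and hence $W=1$.

The only limit points are therefore $(1,\frac12)$ and, when $\nu=1$, $(\frac12,1)$. Finally, $S_{B,n}\to\frac12$ in probability while $\mathbb ES_{B,n}\ge1$. No subsequence can then have bounded second moments. ∎

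The next result says how much randomness is needed for a given accuracy.

**Theorem 3.** *Fix the rates, and let $\Delta^*_C$ be the infimum of $\overline\Delta$ when both service times have SCV at most $C$. Then*
$$\lim_{C\to\infty}C\,(\Delta_C^*-\Delta^*)=\frac{5\nu(2-\nu)^2}{96\,\mu_A}.$$

*Proof.* In (6), $\mathrm{SCV}(S_B)=(1-\frac\nu2)^2(1-\varepsilon)/\varepsilon$. Setting this equal to $C$ and using (8) gives the upper bound.

For the lower bound, let $C_n\to\infty$ and choose admissible systems within $o(1/C_n)$ of $\Delta^*_{C_n}$. Theorem 2 applies, and we relabel accordingly. Let $\varepsilon_n=\mathbb P(S_{B,n}>3)\to0$, and let $W_n$ be distributed as $S_{B,n}$ conditioned on $S_{B,n}\le3$. For $x\le3$, (1) gives
$$G_{S_{B,n}}(x)=(1-\varepsilon_n)^2G_{W_n}(x)+\varepsilon_n(1-\varepsilon_n)\,\mathbb E(x-W_n)_+ .$$
Consequently the average AoI of the $n$-th system satisfies
$$\overline\Delta_n\ge I\big(S_{A,n},W_n,\nu(1-\varepsilon_n)^2\big)-\nu\varepsilon_n\int_0^3\big(1-G_{S_{A,n}}(x)\big)\mathbb E(x-W_n)_+\,dx.$$
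The last integral tends to $\frac{13}{24}$ by Theorem 2 and (7). Inequality (5) places no condition on the mean of $W$, so
$$\overline\Delta_n\ge\tfrac32-\tfrac38\nu(1-\varepsilon_n)^2-\nu\varepsilon_n\big(\tfrac{13}{24}+o(1)\big)=\Delta^*+\nu\varepsilon_n\big(\tfrac5{24}+o(1)\big).$$
Moreover, $\mathbb E[S_{B,n};S_{B,n}>3]\to\frac1\nu-\frac12$. By Cauchy–Schwarz, this expectation is at most $\sqrt{\varepsilon_n(1+C_n)}/\nu$. Hence $\liminf C_n\varepsilon_n\ge(1-\frac\nu2)^2$, which proves the lower bound. ∎

### D. Discussions

The factor one half has a simple interpretation. Suppose sensor A has service time $1$, while sensor B has service time $s\le\frac12$ between very long interruptions. Then B is active for a fraction $\nu s$ of the time, during which it lowers the mean age by $\frac32(1-s)$. The product is largest at $s=\frac12$. Theorem 1 shows that no other pair of distributions does better.

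Relative to a single deterministic queue of rate $\mu_A$, the supremum of the reduction ratio is $\nu/4$. At equal rates this is $25\%$, compared with the $19.65\%$ found in [13] for the low-rate limit of the Geo-D system. Relative to a single exponential queue it is $43.75\%$, compared with $39.74\%$.

Dividing the rate $\mu_B$ among several independent sensors cannot beat $\Delta^*$ either. If their normalized rates $\nu_i$ sum to $\nu\le1$, then
$$\prod_i(1-\nu_iG_{S_i})\ge\sum_i\frac{\nu_i}\nu(1-\nu G_{S_i}),$$
and (5) applies to each term.

## IV. Connection Between Discrete-time and Continuous-time Systems

In the slotted model, service times are positive integers and deliveries occur at slot boundaries. As in [13], the AoI of a slot is the age reached at its end, so a deterministic queue with service time $T$ runs through the values $T+1,\dots,2T$. Let $N_A,N_B$ be the independent stationary slotted ages of the two sensors, and put $\overline\Delta_{\rm slot}=\mathbb E\min\{N_A,N_B\}$.

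Suppose the possible service times of the two sensors together have greatest common divisor $1$, as holds whenever one sensor is geometric. Then $\overline\Delta_{\rm slot}$ is also the almost sure time average for any starting slots. Indeed, each sensor's previous, current and elapsed service times form an irreducible positive recurrent Markov chain. The two chains have coprime periods, so their product is irreducible and positive recurrent.

**Theorem 4.** *For $1\ge\mu_A\ge\mu_B>0$, the infimum over integer-valued service times with these rates satisfies*
$$\Delta^*+\tfrac12\le\inf\overline\Delta_{\rm slot}\le\Delta^*+\tfrac12+2\mu_A.$$
*If $1/\mu_A$ is an even integer, then $\inf\overline\Delta_{\rm slot}=\Delta^*+\frac12$.*

*Proof.* In the continuous-time system with the same distributions, $\Delta_i$ is distributed as $N_i-U_i$, with independent uniform variables $U_i$ on $(0,1)$. Since $\mathbb E\max\{U_A,U_B\}=\frac23$,
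$$\overline\Delta_{\rm slot}=\overline\Delta+\tfrac12+\tfrac16\mathbb P(N_A=N_B).$$
Theorem 1 gives the lower bound.

For the upper bound, put $T=1/\mu_A$ and $s=\lfloor T/2\rfloor$. Let $S_A\in\{\lfloor T\rfloor,\lceil T\rceil\}$ have mean $T$ and variance $V\le\frac14$. Then $\mathbb EN_A=\frac{3T+1}2+\frac V{2T}$.

If $s\ge1$, let $S_B=s$ with probability $1-\varepsilon$. Put the remaining mass on two consecutive large integers, so that $\mathbb ES_B=1/\mu_B$. With probability $\mu_Bs(1-\varepsilon)^2$, both the previous and the current service time of B equal $s$. On this event $N_B$ has mean $(3s+1)/2$. Bound the minimum by $N_B$ on this event and by $N_A$ elsewhere. Letting $\varepsilon\to0$ gives
$$\inf\overline\Delta_{\rm slot}\le\mathbb EN_A-\tfrac32\mu_Bs(T-s)=\Delta^*+\tfrac12+\tfrac V{2T}+\tfrac32\mu_B\big(\tfrac T2-s\big)^2.$$
For $s=0$ this inequality is immediate. The last two terms total at most $2\mu_A$, and they vanish when $T$ is an even integer. ∎

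With slots of length $1/n$ and rates $\mu_A/n,\mu_B/n$ per slot, the optimal AoI in the original time unit is therefore $\Delta^*+\frac1{2n}+O(n^{-2})$. So the convergence shown in [13] for the Geo-D and Geo-Geo systems also holds for the optimal value.

## V. Numerical Results

All values below come from closed-form expressions. Table I compares continuous-time systems with $\mu_A=\mu_B=1$. The hybrid (6) with $\varepsilon=\frac15$, in which $S_B\in\{\frac12,3\}$, has the same means and variances as the M-D system and a smaller AoI.

**Table I. Average AoI at unit rates.**

| System | SCVs | Average AoI |
|---|---|---|
| D-D, independent phases | 0, 0 | 1.3333 |
| M-M [10] | 1, 1 | 1.2500 |
| M-D [10] | 0, 1 | 1.2052 |
| Hybrid (6), $\varepsilon=1/5$ | 0, 1 | 1.1733 |
| Hybrid (6), $\varepsilon=1/17$ | 0, 4 | 1.1378 |
| Hybrid (6), $\varepsilon=1/65$ | 0, 16 | 1.1282 |
| Infimum | not attained | 1.1250 |

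Table II compares the slotted systems of [13] with Theorem 4 for $\mu_A=\mu_B=1/T$.

**Table II. Average AoI in slots.**

| $T$ | Geo-Geo | Geo-D | Infimum |
|---|---|---|---|
| 2 | 2.963 | 3.000 | 2.750 |
| 4 | 5.411 | 5.372 | 5.000 |
| 10 | 12.888 | 12.586 | 11.750 |

## VI. Conclusion

We determined the infimum of the average AoI of two independent stationary ZW sensors over all i.i.d. service time distributions with given rates. Approaching it requires both determinacy and randomness, placed in different queues: one sensor becomes deterministic, and the variance of the other diverges. We also found the asymptotic cost of limiting that variance and transferred the result to slotted systems. Designed offsets between lattice sensors, and the exact optimum for three or more sensors of equal rate, are not settled here.

## Appendix: Proof of Lemma 1

### A. Representation of $\rho$, $P$ and $Q$

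Let $X=(1-S)_+$, with independent copy $X'$. Define
$$f(y)=\mathbb P(X>y),\qquad h=1-2f,\qquad g(y)=\mathbb P(S>1+y),\qquad\Lambda(y)=\int_0^yg,$$
$$e=\mathbb EX,\qquad\delta=1-2e=\int_0^1h,\qquad\kappa=\tfrac12\mathbb E(X+X'-1)_+^2,$$
$$m=\Lambda(1),\qquad\eta=\int_0^1\Lambda=\int_0^1(1-y)g(y)\,dy .$$
Since $(1-S-S')_+=(X+X'-1)_+$, we have $\rho=\mathbb EX^2-2\kappa$.

The number $x_2$ is the integral of $F(y)\bar F(z)$ over $y,z\ge0$ with $y+z\le2$. The unit square contributes $e(1-e)$. The two remaining triangles together contribute
$$\int_0^1\!\!\int_0^y\big[1-f(y)-h(y)g(z)\big]dz\,dy=\tfrac12-\tfrac12\mathbb EX^2-\int_0^1h\Lambda .$$
Therefore
$$P=\tfrac{\delta^2}4+\kappa+\int_0^1h\Lambda.\tag{9}$$

Next, $G_S(x)=\int_0^x\bar F-(\bar F*\bar F)(x)$. For $x=2+t$ with $t\in[0,1]$, split the convolution at $1$ and $1+t$. This gives
$$1-G_S(2+t)=e-\Lambda(t)+\int_0^1h(y)g(t+y)\,dy+(g*g)(t).$$
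Integrating over $t$ yields $c$. Since $Q=c+P-\frac14$,
$$Q=e^2+\kappa-\eta+\int_0^1h(y)\Lambda(1+y)\,dy+\int_0^1g(y)\Lambda(1-y)\,dy.\tag{10}$$

### B. Basic Inequalities

Put
$$j=\mathbb E(2X-1)_+=2\int_0^{1/2}F,\qquad p=\mathbb E(1-2X)_+=2\int_{1/2}^1\bar F.$$
Then $\delta=p-j$. Monotonicity of $F$ gives $p+j\le1$ and $g\le p$. Hence $m\le p$ and $\eta\le p/2$.

*Bounds involving $X$.* By the AM–GM inequality,
$$(x+x'-1)_+^2\ge(2x-1)_+(2x'-1)_+,\qquad(1-x-x')_+^2\ge(1-2x)_+(1-2x')_+ .$$
Take expectations and use $\mathbb E(X+X'-1)^2=2\,\mathrm{Var}X+\delta^2$. We obtain
$$\kappa\ge\tfrac{j^2}2,\qquad\rho+\kappa\ge e^2+\tfrac12(p^2-\delta^2)=e^2+\tfrac{j^2}2+j\delta.\tag{11}$$
We also have
$$2\rho\le(1-j)(e+j).\tag{12}$$
This is the expectation of the following inequality on $[0,1]^2$, in which $r=(2x-1)_+$ and $r'=(2x'-1)_+$:
$$x^2+x'^2-2(x+x'-1)_+^2\le\tfrac12\big[(1-r')(x+r)+(1-r)(x'+r')\big].$$
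By symmetry there are three cases, with $z,z'\in[0,\frac12]$.

- If $x,x'\le\frac12$, the inequality follows from $x^2\le x/2$ and $x'^2\le x'/2$.
- If $x=\frac12+z$ and $x'=\frac12+z'$, the right side minus the left is $(z-z')^2$.
- If $x=\frac12+z$ and $x'=\frac12-z'$, the difference is $z(z'-z)+z'(\frac12-z')+2(z-z')_+^2$. This is nonnegative for $z\le z'$. For $z>z'$ it is at least $(z-z')^2$, because $\frac12-z'\ge z-z'$.

*Bounds on $P$ and $Q$.* The function $H(y)=\int_y^1h$ is concave, with $H(0)=\delta$, $H(\frac12)=\frac12-j$ and $H(1)=0$. Thus
$$H(y)\ge\delta(1-y)+(1-p-j)\min\{y,1-y\}.$$
Let $\tau=\int_0^1\min\{y,1-y\}g(y)\,dy$, and note that $\tau\le m-\eta$. Since $\int_0^1h\Lambda=\int_0^1gH$, (9) gives
$$P\ge\tfrac{\delta^2}4+\kappa+\delta\eta+(1-p-j)\tau.\tag{13}$$
Chebyshev's inequality, applied to both integrals in (10), gives
$$Q\ge e^2+\kappa-\eta+\delta\eta'+m\eta,\qquad\eta':=\int_0^1\Lambda(1+y)\,dy\in[m,\eta+p].\tag{14}$$

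If $p>0$, then
$$\tau\ge\frac{\eta^2}{2p},\qquad m-\eta\ge\frac{m^2}{2p}.\tag{15}$$
To see this, write $g(y)=p\,\mathbb P(Y>y)$ on $[0,1)$, with $Y\in[0,1]$. Then $m=p\,\mathbb EY$ and $m-\eta=p\,\mathbb EY^2/2$, so Jensen's inequality gives the second bound. For the first, use $\eta=p\,\mathbb E(Y-Y^2/2)$, Jensen's inequality, and
$$(y-y^2/2)^2\le\min\{y^2,\tfrac14\}\le2\int_0^y\min\{z,1-z\}\,dz.$$

*A bound for part (b).* Suppose that $u+\theta=\frac12$, $|u|\le\frac12$, $k\ge J^2$, and
$$P\ge u^2+k,\qquad Q\ge\theta^2+k.\tag{16}$$
Then also $\hat P\ge u^2+k$, because $Q+\frac14\ge k+\frac14$. Hence
$$4\hat PQ\ge4(u^2+J^2)(\theta^2+J^2)=(2u\theta-2J^2)^2+J^2.$$
Let $R$ denote the right side of Lemma 1(b). By Cauchy–Schwarz, whenever $\alpha^2+\beta^2\le\frac98$,
$$R\ge\theta^2+\tfrac{u^2}4+2\alpha u\theta+\beta J+\big(\tfrac54-2\alpha\big)J^2.\tag{17}$$

### C. Parts (a) and (b) when $\delta\le0$

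Here $p\le j$. Take
$$\theta=e-\eta,\qquad u=\tfrac\delta2+\eta,\qquad k=\kappa-\tfrac{j^2}4,\qquad J=\tfrac j2.$$
Then $k\ge J^2$ and $-\frac j2\le u\le\delta+\frac j2\le\frac j2$. By (13), $P\ge u^2-\eta^2+\kappa$. By (14), $Q\ge\theta^2+\kappa+\delta p$. Since $\eta\le j/2$ and $-\delta p=p(j-p)\le j^2/4$, (16) holds. By (11),
$$\rho+k\ge e^2+\tfrac{j^2}4+j\delta=\tfrac14-\tfrac12\delta(1-j)+\tfrac14(j+\delta)^2\ge\tfrac14.$$
So part (a) holds with $\min\{\theta,\frac12\}$ in place of $\theta$.

For part (b), take $\alpha=\beta=\frac34$ in (17):
$$4R\ge1-u-u^2+\tfrac32j-\tfrac14j^2\ge1-\delta+j-\tfrac12j^2.$$
By (12), $4\rho\le1-\delta+j+j\delta-2j^2$. Hence $\rho\le R$.

### D. Parts (a) and (b) when $\delta>0$

Now $j<p$ and $e<\frac12$. Take $k=\kappa-j^2/6$ and $J=j/\sqrt3$, so that $k\ge J^2$. Put $\tilde P=P-k$, $\tilde Q=Q-k$ and $\tau_0=\eta^2/(2p)$. From (13)–(15),
$$\tilde P\ge\tfrac{\delta^2}4+\delta\eta+(1-p-j)\tau_0+\tfrac{j^2}6,\qquad\tilde Q\ge(e-\eta)^2+\delta\tau_0+\tfrac{j^2}6,\tag{18}$$
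and also
$$\tilde Q\ge(e-m)^2+(m-\eta)(1-m)\ge\phi(m):=(e-m)^2+\frac{m^2(1-m)}{2p}.\tag{19}$$
Define $\theta=\min\{e,\sqrt{\tilde Q}\}$ and $u=\frac12-\theta$.

**Step 1: part (a).** By (11), $\rho+k\ge e^2\ge\theta^2$, and clearly $\tilde Q\ge\theta^2$. It remains to prove $\tilde P\ge u^2$. If $\theta=e$, this follows from $\tilde P\ge\delta^2/4$. Otherwise we need
$$\sqrt{\tilde P}+\sqrt{\tilde Q}\ge\tfrac12.\tag{20}$$

If $p\le\frac14$, then $(1-p-j)\tau_0\ge\eta^2$. Thus $\sqrt{\tilde P}\ge\frac\delta2+\eta$ and $\sqrt{\tilde Q}\ge e-\eta$, which gives (20).

Let $p>\frac14$. If (20) failed, some $\gamma\in(0,1)$ would satisfy $\sqrt{\tilde P}<\gamma/2$ and $\sqrt{\tilde Q}<(1-\gamma)/2$. Then
$$Z:=(1-\gamma)\tilde P+\gamma\tilde Q-\tfrac14\gamma(1-\gamma)<0.$$
Put $t=\gamma-\delta$ and $\zeta=\eta-(4p-1)\tau_0$. Substituting (18) and using $\eta^2=2p\tau_0$ gives
$$\begin{aligned}Z&\ge\tfrac{t^2}4-t\zeta+\eta^2+(1-2p)^2\tau_0-2j\eta^2+\tfrac{j^2}6\\&\ge(\eta^2-\zeta^2)+(1-2p)^2\tau_0-2j\eta^2+\tfrac{j^2}6.\end{aligned}$$
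Since $\tau_0\le\eta/4$,
$$\eta^2-\zeta^2=(4p-1)\tau_0(\eta+\zeta)\ge(4p-1)\big(\tfrac94-p\big)\tau_0\eta\ge0.$$
If $p>\frac78$, then $2j\eta^2\le4p(1-p)\tau_0\le(1-2p)^2\tau_0$, so $Z\ge0$.

If $p\le\frac78$, use $j^2/6-2j\eta^2\ge-6\eta^4\ge-6p^2\tau_0\eta$ and $1\ge2\eta/p$. With $z=p-\frac12\in[-\frac14,\frac38]$,
$$Z\ge\frac{\tau_0\eta}p\Big[p(4p-1)\big(\tfrac94-p\big)+2(1-2p)^2-6p^3\Big]=\frac{\tau_0\eta}p\Big[\tfrac18+\tfrac z4+3z^2-10z^3\Big].$$
For $z\le0$, the bracket is at least $\frac1{16}$. For $z\ge0$ it is positive, because $10z^3-3z^2\le\frac34z^2<\frac18$.

In both cases $Z\ge0$, a contradiction. This proves (20), hence (16) and part (a).

**Step 2: $e\le\theta(1+\frac54p)$.** This is clear if $\theta=e$, so assume $\theta^2=\tilde Q$.

If $p>\frac13$, then $\phi$ is nondecreasing on $[\frac13,p]$. Indeed, $2p\phi'(z)=4p(z-e)+2z-3z^2$ is concave in $z$. At $z=p$ it equals $p^2+2p\delta>0$. At $z=\frac13$ it equals $\frac13-4p(e-\frac13)$, which is nonnegative because $e\le\min\{\frac12,1-p\}$.

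So for every $p$, (19) gives $\theta^2\ge\phi(m_0)$, where $m_0=\min\{m,\frac13\}\le p$. We have
$$\frac2{1-m_0}\le2+3m_0\le\frac52+\frac{25}{16}p.$$
Cauchy–Schwarz, applied to $e=(e-m_0)+m_0$, now yields
$$e^2\le\phi(m_0)\Big(1+\frac{2p}{1-m_0}\Big)\le\theta^2\big(1+\tfrac54p\big)^2.$$

**Step 3: part (b).** Since $p=1+j-2e$, Step 2 gives $e\le\theta(9+5j)/(4+10\theta)$. If $\theta=0$, then $e=\rho=0$ and there is nothing to prove. Otherwise let
$$y=\frac{2-5\theta}{2+5\theta}\in\big[-\tfrac19,1\big),\qquad\sigma=\frac{2+3\theta}{4+10\theta}=\frac25+\frac y{10},\qquad\alpha=\frac{25}{32}-\frac5{16}y_+^2 .$$
Substituting the bound on $e$ into (12) gives
$$\rho\le\frac{9\theta}{8+20\theta}+\sigma j-\frac{j^2}2.$$
Direct expansion shows that
$$\frac{9\theta}{8+20\theta}=\theta^2+\frac{u^2}4+2u\theta\Big(\frac{25}{32}-\frac{5y^2}{16(1-y)}\Big)\le\theta^2+\frac{u^2}4+2\alpha u\theta .$$
Also $(\frac54-2\alpha)J^2\ge-j^2/2$. Thus (17) with $\beta=\sqrt3\,\sigma$ proves $\rho\le R$, provided that $\alpha^2+3\sigma^2\le\frac98$.

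For $y\le0$, we have $\alpha^2+3\sigma^2\le\frac{625}{1024}+\frac{12}{25}<1.091$. For $y\ge0$,
$$\alpha^2+3\sigma^2\le1.091+0.24y-0.458y^2+0.1y^4.$$
On $[0,\frac12]$, the terms in $y$ total at most $0.24y-0.433y^2<0.034$. On $[\frac12,1]$, they total at most $0.24y-0.358y^2<0.031$. Hence $\alpha^2+3\sigma^2<1.125$ in all cases, and part (b) follows.

### E. Part (c)

In both cases above, $P\ge k\ge j^2/4$. So $P=0$ implies $j=0$ and $\delta=p\ge0$. Then (13) gives $p=0$. Thus $F=0$ on $[0,\frac12)$ and $F=1$ on $(\frac12,1)$, that is, $S=\frac12$ almost surely. ∎
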